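\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Exact Deterministic Ratio of Removable Online Unweighted Knapsack with $r\ge1$ Recourse Operations and Item Sizes at Most $1/(r+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Ratios for Removable Online Knapsack with Recourse}
\institute{}
\maketitle

\begin{abstract}
In the online unweighted knapsack problem with removal and recourse, packed items may be discarded freely, and at most $r$ discarded items in total may be brought back. For item sizes at most $1/k$, where $k\ge3$, Fotakis, Gourv\`es, Pagourtzis and Patsilinakos obtained competitive ratio $\frac{k+1}{k+2}$ with $\lfloor k/2\rfloor$ recourse operations. We determine the optimal deterministic ratio exactly, for every $r\ge1$ and every known size bound $u\le\frac1{r+1}$. In their setting the optimum is $\frac{2k}{2k+1}$. It is already attained with $\lceil k/3\rceil$ operations, and a single operation gives more than $\frac{k+2}{k+3}$. We also give an adaptive algorithm that knows no size bound. When the sizes are at most $1/k$ for an integer $k\ge3r+2$, it matches the optimal ratio of algorithms that know this bound.
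\end{abstract}

\section{Introduction}

In the online unweighted knapsack problem, items $o_1,o_2,\dots$ with sizes $|o_i|\in(0,1]$ are presented one per round. The value $v(S)$ of a set $S$ is its total size, and $S$ \emph{fits} if $v(S)\le1$. An algorithm maintains a set $S$ that fits, and the input may end after any round. The algorithm is \emph{$\rho$-competitive} if always $v(S)\ge\rho\cdot\OPT$, where $\OPT$ is the largest value of a set of revealed items that fits. All algorithms in this paper are deterministic, and their running time is not restricted.

With irrevocable decisions no positive ratio is possible~\cite{MSV}. If packed items can be removed, the optimal ratio is $\phi^{-1}=(\sqrt5-1)/2$, by a theorem of Iwama and Taketomi~\cite{IT}. Two further relaxations lead to better ratios.

The first is \emph{recourse}. Rejected and removed items go to a buffer, and packing a buffered item costs one recourse operation. B\"ockenhauer \emph{et al.}~\cite{BKMRSW} proved that a total of $r$ operations cannot give a ratio above $\frac{r+1}{r+2}$, and matched this bound for $1\le r\le3$.

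The second is \emph{bound awareness}: the algorithm is told an upper bound $u$ on the sizes. Gourv\`es and Pagourtzis~\cite{GP} studied this model without recourse. For $u=1/k$ their ratio is $(k-2+\sqrt{k^2+4})/(2k)$.

Fotakis \emph{et al.}~\cite{FGPP} combined the two relaxations. For $u=1/k$ and $k\ge3$, their main algorithm is $\frac{k+1}{k+2}$-competitive with $\lfloor k/2\rfloor$ operations, while their upper bound for these parameters is $\frac{2k}{2k+1}$. They asked for the optimal ratio for all combinations of $u$ and $r$, and in particular for $r=1$.

\subsection{Contribution}

Let $\rho^*(u,r)$ be the supremum of the ratios achievable with removal and at most $r$ recourse operations when all sizes are at most $u$. We determine it whenever $r\ge1$ and $u\le\frac1{r+1}$. For integers $m>r$, let $B=m^2+(r+2)m-r$ and define
\[
\gamma_{m,r}=1-\frac{B-\sqrt{B^2-4m^2(m-r)}}{2m^2},\qquad
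f_{m,r}(u)=\frac rm+\frac{(m-r)(1-u)}{m^2u}.
\]
For $m\le r$, put $\gamma_{m,r}=1$.

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $0<u\le\frac1{r+1}$. With $k=\lfloor1/u\rfloor$ and $j=\lfloor2/u\rfloor$,
\[
\rho^*(u,r)=\min\Big\{\frac{j}{j+1},\ \gamma_{k+1,r},\ \max\{\gamma_{k,r},f_{k,r}(u)\}\Big\},
\]
and some algorithm attains this ratio.
\end{theorem}

\begin{corollary}\label{cor:k}
For every integer $k\ge2$,
\[
\rho^*(1/k,r)=
\begin{cases}
\gamma_{k,r}&\text{if }1\le r<k/3,\\[2pt]
\frac{2k}{2k+1}&\text{if }k/3\le r\le k-1.
\end{cases}
\]
\end{corollary}

With the budget of~\cite[Thm.~1]{FGPP}, the loss $1-\rho$ therefore drops from $\frac1{k+2}$ to its optimal value $\frac1{2k+1}$. Moreover, $\gamma_{k,r}>\frac{k+2r}{k+2r+1}$. So for every $k\ge3$, one operation already gives more than the earlier guarantee for $\lfloor k/2\rfloor$ operations. Table~\ref{tab} lists some values.

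\begin{table}
\caption{Competitive ratios for $u=1/k$, rounded to three decimals.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$k$&3&4&5&6&10\\
\hline
\cite{FGPP}, $\lfloor k/2\rfloor$ operations&0.800&0.833&0.857&0.875&0.917\\
optimum, one operation&0.857&0.880&0.890&0.899&0.926\\
optimum, $\lfloor k/2\rfloor$ operations&0.857&0.889&0.909&0.923&0.952\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:rec}. The same algorithm gives ratio $3/4$ with one operation for all $u\le2/3$, which was known for $u\le5/8$~\cite[Thm.~2]{FGPP}.

In Section~\ref{sec:ad} the algorithm is not told $u$. For every $r\ge1$ we obtain ratio $\min\{1-u/2,\gamma_{\lfloor1/u\rfloor,r}\}$. This is optimal when $u=1/k$ for an integer $k\ge3r+2$, and it improves the adaptive guarantees of~\cite{FGPP} for all $u\le1/2$.

\subsection{Additional Related Work}

The outline of our algorithm comes from~\cite{FGPP}: set the small items aside, keep some of the smallest and some of the largest remaining items, and spend recourse only to reach a value of at least $\rho$. What is new is the choice of the items to discard, an analysis in which $r$ operations give access to $2r+1$ large items, and the treatment of inputs whose sizes fall into two distant classes.

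The upper bound $\frac j{j+1}$ is also from~\cite{FGPP}. The other terms of Theorem~\ref{thm:main} need a new adversary, which builds on the idea of two barely incompatible sizes used in~\cite{IT}. For $r=0$, the expressions $\gamma_{m,r}$ and $f_{m,r}$ reduce to the guarantees of~\cite{GP}. Our proofs need $r\ge1$, and we make no claim about that case.

Removal has also been combined with randomization~\cite{HKM,GGHKK}, predictions~\cite{GGHKK}, advice~\cite{BFR}, paid reservation~\cite{BGLMR} and a buffer of bounded capacity~\cite{HKMY}. We use no results from these models.

\section{Algorithms with Recourse}\label{sec:rec}

Throughout, $r\ge1$, $k=\lfloor1/u\rfloor$ and $j=\lfloor2/u\rfloor\in\{2k,2k+1\}$. For a ratio $\rho\in(0,1)$ we write $\delta=1-\rho$. We write $X+x$ and $X-x$ for adding and deleting an item, and $|X|$ for the cardinality of a set. Items are compared by size, with ties broken by arrival time.

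The algorithm and the adversary use the same two sizes. Given integers $m>t\ge1$ and $t/m<\rho<1$, the \emph{critical sizes} $a,b$ are defined by
\begin{equation}\label{eq:crit}
ma+b=1,\qquad V_t=\rho V_m,\qquad\text{where }V_i=ma+i(b-a).
\end{equation}
For $i\le m$, $V_i$ is the value of $i$ items of size $b$ and $m-i$ items of size $a$. Solving gives
\begin{equation}\label{eq:ab}
\frac ab=\frac{\rho m-t}{m-t}=1-\frac{\delta m}{m-t},\qquad
\frac1b=m+1-\frac{\delta m^2}{m-t}.
\end{equation}
Hence $0<a<\frac1{m+1}<b$. The following calculations are carried out in the Appendix.

\begin{lemma}\label{lem:num}
The critical sizes satisfy (a) and (b). Statements (c) and (d) hold for all integers $m,r\ge1$.
\begin{enumerate}
\item[(a)] We have $b\ge u$ iff $\rho\le f_{m,t}(u)$, and $V_{2t+1}\ge\rho$ iff $\rho\le\gamma_{m,t}$. If $\rho>\gamma_{m,t}$, then $b<1/m$.
\item[(b)] If $m\le2t$ and $\delta\ge\frac1{2m+2}$, then $V_m\ge\rho$ and $\rho\le\gamma_{m,t}$.
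\item[(c)] If $\delta\ge\frac1{2m+2}$ and $\rho\le\gamma_{m,r}$, then $\rho\le\gamma_{m',r}$ for all $m'\ge m$.
\item[(d)] We have $\gamma_{m,r}>\frac{m+2r}{m+2r+1}$. Also, $\gamma_{m,r}\ge\frac{2m}{2m+1}$ iff $m\le3r$, and $\gamma_{m,r}<1-\frac1{2m}$ if $m\ge3r+2$. For fixed $r$ and $m\to\infty$, $1/(1-\gamma_{m,r})=m+2r+1+O(1/m)$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bounds on the Optimal Ratio}

\begin{theorem}\label{thm:alg}
Let $r\ge1$, $u\le2/3$ and $0<\rho\le\frac j{j+1}$. Suppose that $\rho\le\max\{\gamma_{m,r},f_{m,r}(u)\}$ for every $m\ge\max\{k,2r+1\}$. Then there is a $\rho$-competitive algorithm for sizes at most $u$ that uses at most $r$ recourse operations.
\end{theorem}

We assume these hypotheses until the theorem is proved. Thus $j\ge3$, $\delta\ge\frac1{j+1}$, and all sizes are at most $2/j$. An item is \emph{small} if its size is at most $\delta$, and \emph{large} otherwise. Small items are handled by a standard reduction (compare~\cite[Obs.~1]{FGPP}).

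\begin{lemma}\label{lem:small}
A $\rho$-competitive algorithm for inputs consisting of large items yields a $\rho$-competitive algorithm for all inputs, with the same recourse.
\end{lemma}

\begin{proof}
Run the given algorithm on the large items and keep all small items as well. As long as the union fits, its value is at least $\rho\cdot\OPT$. The first time it does not fit, remove small items one by one until it does. The value is then greater than $1-\delta=\rho$, and all later items can be rejected. \qed
\end{proof}

For the rest of the proof, all items are large.

\subsubsection{The algorithm.}
When an item $o$ arrives, the \emph{hand} is $H=S+o$. A set of revealed items is \emph{reachable} in this round if at most $r$ of its items lie outside $H$. A \emph{target} is a set with value in $[\rho,1]$.

An item is \emph{light} if its size is less than $2/j-\delta$, \emph{heavy} if its size is greater than $2\delta$, and \emph{medium} otherwise. The classes are disjoint because $2/j\le3\delta$. The input revealed so far is \emph{split} if it contains a light item and a heavy item, but no medium item.

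Light and heavy items exist only if $\delta<1/j$. Give them \emph{weights} $1$ and $2$, respectively, and let $w(X)$ be the total weight of a set $X$ of such items. Their size per unit of weight lies strictly between $\delta$ and $2/j-\delta$. Consequently
\begin{equation}\label{eq:w}
\begin{aligned}
w(X)\le j-1&\ \Longrightarrow\ v(X)\le\tfrac{(j-1)(j+2)}{j(j+1)}<1,\\
w(X)\ge j&\ \Longrightarrow\ v(X)>j\delta\ge\rho,\\
w(X)\ge j+1&\ \Longrightarrow\ v(X)>1.
\end{aligned}
\end{equation}
If $n$ heavy items have been revealed, the current \emph{quotas} for heavy and light items are
\[
g=\min\{n,\lfloor(j-1)/2\rfloor\},\qquad p=j-1-2g.
\]

\begin{algorithm}[t]
\caption{Ratio $\rho$ with at most $r$ recourse operations (large items only)}\label{alg}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\While{a new item $o$ arrives}
 \State $H\gets S+o$
 \If{some target $T$ is reachable}
  \State $S\gets T$, and reject all later items
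 \ElsIf{the buffer is empty and $H$ fits}
  \State $S\gets H$
 \Else
  \If{the buffer is empty}\Comment{\emph{first overflow}}
   \State $m\gets|S|$
   \State $t\gets\min\{r,m\}$ if $H$ has a medium item, and $t\gets1$ otherwise
   \State define $a,b$ by~\eqref{eq:crit} if $t<m$, and put $a\gets0$ if $t=m$
   \State from now on, call an item \emph{low} if its size is less than $a$
  \EndIf
  \If{the input is not split}\Comment{\emph{counting round}}
   \If{$H$ has a low item and the buffer has fewer than $t$ low items}\label{l:test}
    \State $S\gets H$ without its smallest item\label{l:low}
   \Else
    \State $S\gets H$ without its $(t+1)$-th largest item\label{l:mid}
   \EndIf
  \Else\Comment{\emph{weighted round}}
   \State keep $g$ heavy and $p$ light items of $H$: from a class with quota $q\ge1$, keep the largest item and the $q-1$ smallest items
  \EndIf
 \EndIf
\EndWhile
\end{algorithmic}
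\end{algorithm}

Algorithm~\ref{alg} uses recourse only to move to a target, so it respects the budget. At the first overflow, $m\ge k$ because any $k$ items fit. Also $m\delta<v(S)<\rho$, so $\rho>\frac m{m+1}$, and the critical sizes are defined whenever $t<m$. No target is reachable in a counting round or a weighted round.

\subsubsection{Counting rounds.}
A \emph{pivot} is a revealed item whose size is within $\delta$ of the size of every revealed item. A medium item is a pivot. If all items are light, or all are heavy, then every item is a pivot, since $2/j-2\delta\le\delta$. So every counting round has a pivot.

\begin{lemma}\label{lem:int}
A round with a pivot and no reachable target has the following property.
\begin{itemize}
\item[$(\ast)$] If $T,T'$ are reachable, $|T|=|T'|\le|H|$, and $T$ fits, then $v(T')<\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $v(T')\ge\rho$. Turn each of $T$ and $T'$ into a subset of $H$ by exchanging its buffered items for items of $H$, one at a time. Connect the two resulting sets by single exchanges inside $H$. This gives a sequence of reachable sets from $T$ to $T'$. For two consecutive sets, the union has at most $r$ items outside $H$ and the intersection has at most $r-1$.

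No set of the sequence is a target. Hence two consecutive sets $X+x$ and $X+z$ satisfy $v(X+x)<\rho$ and $v(X+z)>1$. Let $c$ be a pivot. Put $Y=X+c$ if $c\notin X$, and $Y=X-c+x+z$ if $c\in X$. In both cases $Y$ is reachable and
\[
\rho<v(X+z)-\delta\le v(Y)\le v(X+x)+\delta<1.
\]
So $Y$ is a target, a contradiction. \qed
\end{proof}

At the end of a counting round, let $Z$ be the $t$ largest items of $S$, and let $K=S\setminus Z$. Let $D$ be the set of low items in the buffer and $E$ the rest of the buffer.

\begin{lemma}\label{lem:inv}
Suppose that all rounds from the first overflow to the current one are counting rounds satisfying $(\ast)$. At the end of the current round:
\begin{enumerate}
\item[(a)] no $m+1$ revealed items fit, and every set of $m$ items reachable in this round, in particular $S$, has value less than $\rho$;
\item[(b)] $|D|\le t$, and if $|D|<t$ and $E\ne\emptyset$, then $S$ has no low item;
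\item[(c)] every item of $E$ is larger than all items of $K\cup D$ and smaller than all items of $Z$;
\item[(d)] at most $|E|$ items of $S$ are smaller than some item of $D$;
\item[(e)] at most $t$ of the $m$ smallest revealed items are in the buffer.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the rounds.

(a) The previous solution has $m$ items and fits, so $(\ast)$ gives the second assertion. The first is clear at the first overflow. Suppose that it fails in a later round. Then the new item fits together with the $m$ smallest earlier items, and this set is reachable by~(e) and $t\le r$. The previous solution plus one buffered item is also a reachable set of $m+1$ items, and its value exceeds $1$ by induction. This contradicts $(\ast)$.

(b) Line~\ref{l:mid} never discards a low item. If it did, the $m-t+1$ smallest items of $H$ would be low, and by line~\ref{l:test} the buffer would already hold $t$ low items. These $m+1$ items fit because $a<\frac1{m+1}$, contradicting~(a). Thus $D$ consists of the items discarded in line~\ref{l:low}, and $|D|\le t$. If line~\ref{l:mid} is executed while $|D|<t$, then $H$ has no low item. Afterwards, as long as $|D|<t$, each new low item is discarded on arrival. This proves~(b).

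(c) Items of $E$ are not low, so they exceed those of $D$. By~(b), once $E\ne\emptyset$, line~\ref{l:low} can only discard the new item and leaves $S$ unchanged. Line~\ref{l:mid} discards an item between the new $K$ and the new $Z$. It does not increase the maximum of $K$ or decrease the minimum of $Z$.

(d) In a round that starts with $|D|<t$, the property that all items of $S$ exceed all items of $D$ is preserved. Indeed, if the new item is smaller than an item of $D$, then it is low and is the smallest item of $H$, so it is discarded. Otherwise all of $H$ exceeds all of $D$, and only the smallest item of $H$ can enter $D$. Once $|D|=t$, the set $D$ is fixed, and each round adds one item to $E$ and at most one to $S$.

(e) By~(c), each item of $E$ exceeds the $m-t+|D|$ items of $K\cup D$. So at most $t-|D|$ items of $E$ are among the $m$ smallest. \qed
\end{proof}

The next lemma is the core of the analysis. When an item enters $E$, it is in the hand together with $t$ larger items, and $t$ more items of $E$ can be recovered. This is the source of the number $2t+1$.

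\begin{lemma}\label{lem:count}
In the setting of Lemma~\ref{lem:inv}, let $h=\min\{m,2t+1\}$ and assume that
\begin{equation}\label{eq:cond}
t=m,\quad\text{or}\quad b\ge u,\quad\text{or}\quad V_h\ge\rho.
\end{equation}
Then $v(S)\ge\rho\cdot\OPT$.
\end{lemma}

\begin{proof}
References (a)--(d) are to Lemma~\ref{lem:inv}. By~(a), $\OPT$ is at most the value of the $m$ largest items. If $t=m$ or $E=\emptyset$, these items form $S$, by~(c) or~(d) respectively. So assume $t<m$ and $E\ne\emptyset$.

Let $F$ consist of the $\min\{|E|,h-t\}$ largest items of $E$, and let $\beta$ be their average size. At the end of every round by which all of $F$ has been discarded, the set $K$ of that round satisfies
\begin{equation}\label{eq:K}
v(K)\ge(m-t)a-\max\{\beta-b,0\}.
\end{equation}
If $|D|<t$, this follows from~(b). If $|D|=t$, then $K\cup D$ and the smallest item of $F$ make $m+1$ items. So (a) gives $v(K)>1-ta-\beta=(m-t)a+b-\beta$.

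\emph{Case 1: $\beta\le b$.} By~(c), $v(Z)\ge t\beta$, and $F$ consists of the $|F|\le m-t$ largest items outside $Z$. Hence $\OPT\le v(Z)+(m-t)\beta$. By~\eqref{eq:K} and~\eqref{eq:ab},
\[
v(S)-\rho\cdot\OPT\ge\delta t\beta+(m-t)a-\rho(m-t)\beta=(\rho m-t)(b-\beta)\ge0.
\]

\emph{Case 2: $\beta>b$.} Then $b<u$, so $V_h\ge\rho$. We first show that $|E|<h-t$. Otherwise $|F|=h-t$. Consider the round in which the last item of $F$ was discarded, and let $K',Z'$ be the sets at its end. Let $T$ consist of $Z'$, $F$ and the $m-h$ largest items of $K'$. This set has $m$ items. It was reachable in that round, because only $|F|-1\le t$ of its items were outside the hand. By~(c) and~\eqref{eq:K},
\[
v(T)\ge h\beta+\frac{m-h}{m-t}\,v(K')\ge h\beta+(m-h)a-(\beta-b)\ge V_h\ge\rho,
\]
contradicting~(a).

Thus $|E|\le t$. By~(c) and~(d), at least $m$ items of $S\cup E$ exceed every item of $D$. So the $m$ largest items lie in $S\cup E$ and form a reachable set. By~(a), $\OPT<\rho\le V_h\le V_m$. Finally, \eqref{eq:K} and $t\ge1$ give
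\[
v(S)\ge t\beta+(m-t)a-(\beta-b)\ge V_t=\rho V_m>\rho\cdot\OPT,
\]
as required. \qed
\end{proof}

\begin{lemma}\label{lem:par}
If the first overflow is a counting round, then~\eqref{eq:cond} holds. If all items at that time are light, then $m=j-1$. If all are heavy, then $j=2m+1$ and no heavy item is ever low.
\end{lemma}

\begin{proof}
If there is no medium item, \eqref{eq:w} gives $w(S)\le j-1$ and $w(H)\ge j$ at the start of the round. For light items this means $m=j-1$. For heavy items, $2m\le j-1$ and $2(m+1)/j\ge v(H)>1$, so $j=2m+1$. Then $a<\frac1{m+1}\le2\delta$, and heavy items are not low.

To prove~\eqref{eq:cond}, let $t<m$. Since $j\le2k+1\le2m+1$, we have $\delta\ge\frac1{2m+2}$. If $m\le2t$, apply Lemma~\ref{lem:num}(b). Otherwise $h=2t+1$, and there are three cases.
\begin{itemize}
\item If there is a medium item, then $t=r$. Apply Lemma~\ref{lem:num}(a) and the hypothesis of Theorem~\ref{thm:alg}.
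\item If all items are light, then $t=1$ and $\rho\le\frac{m+1}{m+2}<\gamma_{m,1}$ by Lemma~\ref{lem:num}(d). Hence $V_h\ge\rho$.
\item If all items are heavy, then $t=1$, and \eqref{eq:ab} gives $1/b\le m+1-\frac{m^2}{2(m^2-1)}<j/2\le1/u$. \qed
\end{itemize}
\end{proof}

\subsubsection{Weighted rounds.}
A split input need not have a pivot. Here the algorithm keeps the weight of $S$ fixed, and one recourse operation is enough. Let $M$ be the set of the $g$ smallest heavy items and the $p$ smallest light items revealed so far.

\begin{lemma}\label{lem:winv}
Consider a counting or weighted round by which no medium item has been revealed. The round is well defined, and at its end:
\begin{enumerate}
\item[(a)] if $n>g$, then $j$ is odd and $p=0$;
\item[(b)] $S$ consists of $g$ heavy and $p$ light items, including the $g-1$ smallest heavy items if $g\ge1$ and the largest light item if $p\ge1$;
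\item[(c)] at most one item of $M$ is in the buffer;
\item[(d)] no set of weight at least $j$ fits.
\end{enumerate}
Moreover, $v(S)<\rho$, and after a weighted round the buffer contains a light item.
\end{lemma}

\begin{proof}
If the round is a counting round, then $t=1$ and all items belong to one class. The assertions follow from Lemmas~\ref{lem:inv} and~\ref{lem:par}, where $D=\emptyset$ in the heavy case. For a weighted round we use induction. The previous round either satisfies (a)--(d) or left the buffer empty.

(a) Suppose that $j$ is even and $n>g$, so that $n\ge j/2$. By induction all heavy items are in $H$. Any $j/2$ of them fit, and they form a target by~\eqref{eq:w}, a contradiction. So $j$ is odd, $g=(j-1)/2$ and $p=0$.

At least $p+1$ light items have been revealed. For $p=0$ this holds because the input is split. For $p\ge1$ we have $n=g$, and the revealed items have weight at least $j$ because they do not all fit. In particular, some light item ends the round in the buffer.

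(b) At the first overflow all items are in $H$, so the quotas can be met and (b) holds. Later, $p$ never grows, and $g$ grows by one only when a heavy item arrives. So the quotas can still be met. If $n=g$, all heavy items are kept. If $n>g$, then $g$ is unchanged, and by induction $H$ contains the $g-1$ smallest heavy items. If $p\ge1$, then by induction $H$ contains the largest light item. These items are kept. Since $w(S)=j-1$, the set $S$ fits, and so $v(S)<\rho$.

(c) For $p=0$ this follows from~(b). Let $p\ge1$, so that all heavy items are in $S$. If a light item of $M$ is discarded in this round, the $p-1$ smaller light items that are kept are the other light items of $M$. Otherwise, every buffered item of $M$ was already a buffered item of the previous $M$.

(d) Let $U$ consist of the $g$ smallest heavy items and the $p+1$ smallest light items. It has weight $j$. We claim that $v(U)>1$. By~\eqref{eq:w}, this holds whenever $U$ is reachable, in particular at the first overflow. In a later round it holds by induction if $o\notin U$. So let $o\in U$. If $o$ is light or $g$ has grown, then $U-o$ is contained in the previous $M$. Otherwise $n>g$ and $p=0$, and $U-o$ consists of one light item and the $g-1$ smallest earlier heavy items. By (c) and (b) for the previous round, $U$ is reachable in both cases. This proves the claim.

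Since heavy items have size at most $2/j$, the largest light item of $U$ has size greater than $1/j$. By~(a), any set of weight $j$ has $g-i$ heavy and $p+1+2i$ light items for some $i\ge0$. Its value is therefore at least $v(U)-i\cdot\frac2j+2i\cdot\frac1j>1$. Sets of larger weight do not fit, by~\eqref{eq:w}. \qed
\end{proof}

\begin{lemma}\label{lem:weight}
After a weighted round, $v(S)\ge\rho\cdot\OPT$. If the next item is medium, a target is reachable in the next round.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:winv}, an optimal set has weight at most $j-1$, the buffer contains a light item, and $v(S)>1-|s|$ for every buffered light item $s$.

Suppose first that exactly one light item $s$ is buffered. If no heavy item is buffered, then every set is reachable, so $\OPT<\rho$. Otherwise $p=0$ and $s$ is the only light item. A set of weight at most $j-1=2g$ then has at most $g$ items, so $\OPT\le1-1/j<\rho$. In both cases it suffices to show $v(S)\ge\rho^2$. This follows from $v(S)>1-2/j+\delta$, because for $j\ge3$
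\[
\delta(3-\delta)\ge\frac{3j+2}{(j+1)^2}\ge\frac2j .
\]

Now suppose that two light items $s,s'$ are buffered, with $|s|\le|s'|$. Consider the first round at whose end both were in the buffer, and let $S'$ be the solution at that time. Lemma~\ref{lem:winv} applies to this round, so $w(S')=j-1$ and $v(S')>1-|s|$.

Let $R$ be a subset of $S'$ of weight $2$ with minimum value. We claim that $v(S')\ge\frac{j-1}2v(R)$. Each heavy item of $S'$ has size at least $v(R)$. If $S'$ has two or more light items, their average size is at least $v(R)/2$. If it has exactly one, this was the largest light item. As $v(S'+s)>1$, its size exceeds $1/j$, and $1/j\ge v(R)/2$ because $R$ is then a single heavy item. This proves the claim.

The set $(S'\setminus R)+s+s'$ has weight $j-1$, so it fits. It was reachable in that round, so its value is less than $\rho$. Therefore
\[
\frac{j-3}{j-1}(1-|s|)+2|s|<\frac j{j+1},\qquad\text{that is,}\qquad |s|<\frac{j+3}{(j+1)^2}.
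\]
By~\eqref{eq:w}, the current solution satisfies
\[
v(S)>1-|s|>\frac{(j-1)(j+2)}{(j+1)^2}\ge\frac j{j+1}\OPT\ge\rho\cdot\OPT.
\]

Finally, let the next item $o$ be medium. Take a heavy item $z\in S$ and a buffered light item $s$. The set $T=S-z+s+o$ is reachable, and $v(T)\ge v(S+s)-\delta>\rho$. If $S$ has no light item, then
\[
v(T)<\frac{j-3}j+\Big(\frac2j-\delta\Big)+2\delta<1,
\]
so $T$ is a target. If $S$ has a light item $x$, then $j\ge4$. The reachable set $T'=S-x+o$ has value less than $\rho+\delta=1$. Either $T'$ is a target, or
\[
v(T)=v(T')+|x|+|s|-|z|<\rho+2\Big(\frac2j-\delta\Big)-2\delta=1+\frac4j-5\delta\le1,
\]
and $T$ is a target. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
Before the first overflow the solution is optimal, and a target is always good enough. By Lemma~\ref{lem:weight}, a counting round never follows a weighted round. So Lemmas~\ref{lem:int}--\ref{lem:par} apply to every counting round, and Lemmas~\ref{lem:winv} and~\ref{lem:weight} to every weighted round. In each of them $S$ fits and $v(S)\ge\rho\cdot\OPT$. Lemma~\ref{lem:small} restores the small items. \qed
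\end{proof}

Taking $u=2/3$, $r=1$ and $\rho=3/4$, and using Lemma~\ref{lem:num}(d), gives the following.

\begin{corollary}\label{cor:34}
For $u\le2/3$, one recourse operation suffices for ratio $3/4$.
\end{corollary}

This range cannot be extended, since $\rho^*(u,1)=2/3$ for $u>2/3$~\cite[Thms.~1 and~2]{BKMRSW}.

\subsection{Upper Bounds on the Optimal Ratio}

The first bound and its instance are due to Fotakis \emph{et al.}~\cite[Lemmas~1 and~2]{FGPP}. We include a short proof.

\begin{lemma}[\cite{FGPP}]\label{lem:plateau}
If $r\le k-1$, then $\rho^*(u,r)\le\frac j{j+1}$.
\end{lemma}

\begin{proof}
Suppose that an algorithm has a larger ratio, and let $\varepsilon>0$ be sufficiently small. Reveal $k$ \emph{double} items of size $\frac2{j+1}+\varepsilon\le u$, then $j+1$ \emph{unit} items of size $\frac1{j+1}$. Count a double item as two units. The only set of more than $j$ units that fits is the set of all unit items.

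From the round in which $j$ units have been revealed, the algorithm must hold exactly $j$ units, until it takes all unit items in the last round. Over this period the number of double items held falls from $k$ to $0$. A round that lowers it by $d\ge1$ packs at least $2d$ additional unit items, and so costs at least $2d-1\ge d$ operations. The total cost is at least $k>r$. \qed
\end{proof}

The second bound matches Lemma~\ref{lem:count}. The adversary forces the algorithm to spend its whole budget, and only then reveals an item that completes a full knapsack.

\begin{lemma}\label{lem:adv}
Let $r\ge1$ and $m\ge2r+1$. Let $0<a<b\le u$ satisfy $(m+1)a\le1<ma+b$ and $mb\le1$. With $V_i=ma+i(b-a)$,
\[
\rho^*(u,r)\le\max\{V_r/V_m,\ V_{2r+1}\}.
\]
\end{lemma}

\begin{proof}
Suppose that an algorithm is $\lambda$-competitive, where $\lambda$ exceeds this maximum.

First reveal $m$ items of size $a$. Then reveal items of size $b$ until the algorithm holds more than $r$ of them. During this stage no $m+1$ items fit. The stage ends no later than the $m$-th item of size $b$, since otherwise the ratio would be at most $V_r/V_m$. In its last round, at most $r+1$ items of size $b$ are available without recourse. No more of them will be revealed. So from now on, the number of items of size $b$ held, plus the number of operations left, is at most $2r+1$.

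Next reveal one more item of size $a$. Now $\OPT\ge(m+1)a>1-(b-a)$. The only $m+1$ items that fit are those of size $a$. The algorithm held at most $m-r-1$ of them, so it cannot collect them all. Its solution therefore has at most $m$ items, and its value is at least
\[
\lambda(m+1)a>V_{2r+1}\big(1-(b-a)\big)\ge V_{2r+1}-(b-a)=V_{2r}.
\]
Hence it holds exactly $2r+1$ items of size $b$ and has no operation left.

Finally reveal an item of size $1-V_1$, which lies in $(0,a)$. Now $\OPT=1$. To hold $m+1$ items, the algorithm would have to add this item to $m$ items that it already holds. The value would be $V_{2r+1}+1-V_1>1$, as $r\ge1$. So it ends with at most $m$ items, of value at most $V_{2r+1}<\lambda$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\bar\rho$ be the claimed value. We have $1-\bar\rho\ge\frac1{2k+2}$ and $\bar\rho\le\gamma_{k+1,r}$. By Lemma~\ref{lem:num}(c), $\bar\rho\le\gamma_{m,r}$ for every $m\ge k+1$. Thus Theorem~\ref{thm:alg} gives a $\bar\rho$-competitive algorithm.

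Suppose that $\bar\rho<\rho<\rho^*(u,r)$ for some $\rho$. Since $r\le k-1$, Lemma~\ref{lem:plateau} gives $\rho<\frac j{j+1}$. So either $\rho>\gamma_{k+1,r}$, and we put $m=k+1$, or $\rho>\max\{\gamma_{k,r},f_{k,r}(u)\}$, and we put $m=k$.

In both cases $m>r$, and $\rho>\gamma_{m,r}>r/m$ by Lemma~\ref{lem:num}(d). Let $a,b$ be the critical sizes for $t=r$. Lemma~\ref{lem:num}(b) shows that $m\ge2r+1$. Lemma~\ref{lem:num}(a) shows that $V_{2r+1}<\rho$ and $b<1/m$. Moreover $b<u$: for $m=k$ because $\rho>f_{k,r}(u)$, and for $m=k+1$ because $1/m<u$.

Apply Lemma~\ref{lem:adv} to $a+\varepsilon$ and $b$, and let $\varepsilon$ decrease to $0$. As $V_r/V_m=\rho$, we get $\rho^*(u,r)\le\rho$, a contradiction. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:k}]
Here $j=2k$. By Lemma~\ref{lem:num}(a) with $m=k$ and $t=r$, every $\rho\in(\gamma_{k,r},1)$ has $b<1/k$, and hence exceeds $f_{k,r}(1/k)$. So $f_{k,r}(1/k)\le\gamma_{k,r}$. By Lemma~\ref{lem:num}(c), $\gamma_{k+1,r}\ge\min\{\frac{2k}{2k+1},\gamma_{k,r}\}$. This minimum is therefore $\rho^*(1/k,r)$, and Lemma~\ref{lem:num}(d) says which term attains it. \qed
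\end{proof}

For a single operation, Theorem~\ref{thm:main} gives the optimal ratios $\frac45$, $\frac56$, $\frac67$ and $\frac78$ for $u$ in $(\frac25,\frac12]$, $(\frac13,\frac25]$, $(\frac27,\frac13]$ and $(\frac14,\frac27]$, respectively. With Lemma~\ref{lem:num}(d) it also gives $\rho^*(u,1)=1-u+O(u^2)$ as $u\to0$. Greedy packing has ratio $1-u$ without recourse, so one operation gains only $O(u^2)$. This confirms the conjecture of~\cite{FGPP} that its effect is marginal for small $u$.

We do not determine $\rho^*(u,r)$ for $u>\frac1{r+1}$. For $r=1$, the only interval left open is $\frac12<u\le\frac23$, where Corollary~\ref{cor:34} gives the lower bound $3/4$.

\section{An Adaptive Algorithm with Recourse}\label{sec:ad}

Following~\cite{FGPP}, an algorithm is \emph{adaptive} if it is given no bound on the sizes. The counting rule needs no such bound if we aim for a ratio of at most $1-u/2$. Define
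\[
\hat\rho(u)=\min\{1-u/2,\ \gamma_{k,r}\},\qquad k=\lfloor1/u\rfloor.
\]
Since $u/2>\frac1{2k+2}$, Lemma~\ref{lem:num}(c) gives $\hat\rho(u)\le\gamma_{m,r}$ for all $m\ge k$. In particular, $\hat\rho$ is non-increasing.

\begin{theorem}\label{thm:ad}
For every $r\ge1$ there is an adaptive algorithm with at most $r$ recourse operations that, for every $u\in(0,1]$, is $\hat\rho(u)$-competitive on inputs with sizes at most $u$.
\end{theorem}

\begin{proof}
Keep all items until their total size first exceeds $1$, and call that round $0$. Let $u_i$ be the largest size seen up to round $i\ge0$. Put $\rho_i=\hat\rho(u_i)$ and $\delta_i=1-\rho_i$. Then $\rho_0\ge\rho_i\ge\hat\rho(u)$ and $u_i\le2\delta_i$.

Call an item large if its size exceeds $\delta_0$. This threshold never changes, and the other items are treated as in Lemma~\ref{lem:small}. If the large items fit in round $0$, removing small items gives value greater than $\rho_0$, and we are done. Otherwise round $0$ is the first overflow of the large items. There are then $m+1$ of them, where $m\ge\lfloor1/u_0\rfloor$. From now on we consider only large items.

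In round $i\ge0$, if a set with value in $[\rho_i,1]$ is reachable, take it and reject all later items. Otherwise execute lines \ref{l:test}--\ref{l:mid} of Algorithm~\ref{alg}, with $t=\min\{r,m\}$ and with $a$ computed once, from $\rho=\rho_0$. As before, $m\delta_0<\rho_0$ ensures that $a$ is defined. Since $\rho_0\le\gamma_{m,r}$ and $\delta_0\ge\frac1{2m+2}$, Lemma~\ref{lem:num}(a,b) shows that $t=m$ or $V_h\ge\rho_0$. So~\eqref{eq:cond} holds.

The proofs of Lemmas~\ref{lem:inv} and~\ref{lem:count} use only the counting rule, property $(\ast)$ and condition~\eqref{eq:cond}. It therefore remains to prove, by induction, that each round in which the rule is executed satisfies $(\ast)$ for $\rho_0$.

In round $0$ all sizes lie in $(\delta_0,2\delta_0]$. Every item is a pivot, and Lemma~\ref{lem:int} applies. In a later round $i$, let $c$ be the item discarded in round $0$. The previous solution $S$ satisfies $v(S)<\rho_i$, and $v(S+c)>1$ by Lemma~\ref{lem:inv}(a). Thus $\delta_i<|c|\le2\delta_0$. Every large item $x$ then satisfies
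\[
|c|-\delta_i\le\delta_0<|x|\le2\delta_i<|c|+\delta_i.
\]
So $c$ is a pivot for $\delta_i$. Lemma~\ref{lem:int} gives $(\ast)$ for $\rho_i$, and hence for $\rho_0\ge\rho_i$. \qed
\end{proof}

If $u=1/k$ and $k\ge3r+2$, then Lemma~\ref{lem:num}(d) and Corollary~\ref{cor:k} give $\hat\rho(u)=\gamma_{k,r}=\rho^*(u,r)$. For these parameters, knowing the bound in advance does not improve the ratio.

The adaptive guarantee of~\cite[Thm.~6]{FGPP}, which uses one operation, is at most $(k-2+\sqrt{k^2+4})/(2k)<\frac{k+1}{k+2}$. With one operation, Theorem~\ref{thm:ad} gives at least $\min\{\frac{2k-1}{2k},\frac{k+2}{k+3}\}$, which is larger for every $u\le1/2$. For $u$ close to $1$, their ratio $\phi^{-1}$ is the better one.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:num}}

With $B=m^2+(r+2)m-r$, let
\[
Q_{m,r}(\delta)=m^2\delta^2-B\delta+m-r.
\]
This quadratic is convex, with $Q_{m,r}(0)=m-r$ and $Q_{m,r}(1)=-(r+1)m<0$. If $m>r$, its smaller root is $1-\gamma_{m,r}\in(0,1)$. If $m\le r$, it is non-positive on $[0,1]$. In both cases,
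\begin{equation}\label{eq:Q}
\rho\le\gamma_{m,r}\iff Q_{m,r}(\delta)\le0.
\end{equation}

(a) Since $1/b=1+ma/b$, the inequality $b\ge u$ is equivalent to $\frac{\rho m-t}{m-t}\le\frac{1-u}{mu}$, that is, to $\rho\le f_{m,t}(u)$.

Next, $1-V_{2t+1}=b-(2t+1)(b-a)$. Dividing by $b$ and using~\eqref{eq:ab}, we see that $V_{2t+1}\ge\rho$ is equivalent to
\[
1-\frac{(2t+1)\delta m}{m-t}\le\delta\Big(m+1-\frac{\delta m^2}{m-t}\Big).
\]
This rearranges to $Q_{m,t}(\delta)\le0$. Finally, if $\rho>\gamma_{m,t}$, then $\rho mb=V_t<V_{2t+1}<\rho$, so $b<1/m$.

(b) Here $m\ge2$, so $3m\delta\ge\frac{3m}{2m+2}\ge1$. As $m-t\le m/2$, equation~\eqref{eq:ab} gives
\[
1/b\le m+1-2m\delta\le m(1+\delta)\le m/\rho.
\]
Thus $V_{2t+1}\ge V_m=mb\ge\rho$, and (a) gives $\rho\le\gamma_{m,t}$.

(c) Since $(2m+1)\delta\ge\rho$,
\begin{align*}
Q_{m+1,r}(\delta)-Q_{m,r}(\delta)&=1-(r+2)\delta-(2m+1)\delta\rho\\
&\le1-(r+2)\delta-\rho^2=-r\delta-\delta^2<0.
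\end{align*}
The claim follows from~\eqref{eq:Q} by induction.

(d) We have $N^2Q_{m,r}(1/N)=m^2+N\big((m-r)N-B\big)$, and
\[
(m-r)N-B=
\begin{cases}
-(m+2r^2)&\text{if }N=m+2r+1,\\
m(m-3r-1)&\text{if }N=2m+1,\\
m(m-3r-2)+r&\text{if }N=2m.
\end{cases}
\]
In the first case $Q_{m,r}(1/N)$ is negative. In the second it is negative for $m\le3r$ and positive for $m\ge3r+1$. In the third it is positive for $m\ge3r+2$. This gives the three comparisons.

Finally, for $m>r$ write $N=1/(1-\gamma_{m,r})=m+2r+1+x$, where $x>0$. The equation $Q_{m,r}(1/N)=0$ becomes
\[
(m-r)x=m+2r^2-m^2/N.
\]
For fixed $r$ this first gives $x=O(1)$. Then $m^2/N=m-O(1)$, and so $x=O(1/m)$. \qed

\end{document}
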